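# Morphological filters in topology optimization: existence of local filters that guarantee a minimum length scale in both phases

Claude

*Autonomous unpublished manuscript*

**Abstract** Open–close filters were introduced to control the size of both solid and void features, but they do not guarantee such control. In this paper, we determine, up to a constant factor, when a filter with such a guarantee exists. We work with exact erosions and dilations in $\mathbb R^d$, $d\ge2$. The filter is required to turn *every* input into a design whose two phases are swept by balls of radii $r_s$ and $r_v$. It must also retain all solid balls of radius $R_s>r_s$ and all void balls of radius $R_v>r_v$ in the input. We construct such a filter, which in addition is increasing, isotropic, and of bounded range, whenever $(R_s-r_s)(R_v-r_v)\ge C_d(r_s+r_v)^2$. Conversely, no map whatsoever meets the two requirements if $(R_s-r_s)(R_v-r_v)<\frac12(r_s+r_v)^2$. We also show that no cascade of erosions and dilations by balls guarantees any length scale in both phases. The constant $C_d$ is explicit but large; in the plane, $C_2=529$ suffices.

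**Keywords** Topology optimization · Minimum length scale · Nonlinear filters · Mathematical morphology · Rolling ball condition

## 1 Introduction

In material distribution topology optimization, a density filter maps the design variables to the physical design (Bourdin 2001). If every output of the filter is manufacturable, the optimization needs no separate manufacturing constraints. For one phase, this is easy to arrange, since the output of a dilation is a union of copies of the neighborhood. To treat both phases, Sigmund (2007) proposed open–close and close–open filters. Schevenels and Sigmund (2016) then showed by example that the second operation may destroy the length scale created by the first.

Hägg and Wadbro (2017) listed requirements that a filter should satisfy, among them monotonicity, and analyzed cascades of the $fW$-mean filters of Wadbro and Hägg (2015). Their large-scale open–close designs displayed size control in both phases, although nothing guaranteed it. This leaves a basic question: can *any* monotone filter of bounded range give such a guarantee without discarding the designs of interest?

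Existing methods obtain two-phase control by other means. The robust formulation (Wang et al. 2011) relies on the eroded and dilated designs having the same topology. Geometric constraints (Zhou et al. 2015; Arrieta et al. 2025) are added to the optimization problem, and Hägg and Wadbro (2018) modify the minimum compliance problem. Schubert et al. (2022) generate feasible pixel designs by a sequential procedure that places one brush stroke at a time.

The closest results known to us come from outside topology optimization. The TV-$L^1$ model (Chan and Esedoḡlu 2005; Allard 2007; Duval et al. 2009) retains planar discs of radius larger than $2/\lambda$, where $\lambda$ is its fidelity parameter. Alvarado and Vixie (2017) proved that the boundaries of its planar minimizers have reach at least $0.22/\lambda$. This ratio of radii is better than ours, but the output is defined by a global minimization and not by a formula of bounded range. Ilmanen's lemma (Ilmanen 1993; Fathi and Zavidovique 2010) separates two disjoint closed sets by a $C^{1,1}$ hypersurface. It provides neither a uniform length scale nor a monotone local rule.

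Theorem 1 of Section 2 answers the question above affirmatively. It also identifies, up to a dimensional constant, the necessary and sufficient relation between retained and guaranteed sizes. Section 3 constructs the filters. Section 4 proves the necessity and shows that cascades of ball-shaped erosions and dilations cannot succeed. Section 5 treats densities and the discretized case.

## 2 Requirements on filters and the main result

Throughout, $d\ge2$. Balls $B(x,a)$ are open, $\bar B(x,a)$ denotes the closure, and $X^c=\mathbb R^d\setminus X$. A design is an arbitrary set $X\subset\mathbb R^d$, the solid phase. A design in a bounded domain is extended by void.

We say that $Y$ **has length scales** $(r_s,r_v)$ if

- each point of $Y$ lies in the closure of a ball of radius $r_s$ contained in $Y$, and
- each point of $Y^c$ lies in the closure of a ball of radius $r_v$ contained in $Y^c$.

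Apart from the treatment of boundary points, this says that $Y$ is morphologically both open and closed (Hägg and Wadbro 2018).

If the balls $B(c_i,r)$ lie in a set and $c_i\to c$, then $B(c,r)$ lies in that set. Hence both kinds of balls are present at each $y\in\partial Y$. Being disjoint, they are tangent, so there is a unit vector $n$ with

$$B(y+r_sn,r_s)\subset Y,\qquad B(y-r_vn,r_v)\subset Y^c. \tag{1}$$

In particular, corners and one-point hinges are excluded.

Given positive radii $r_s,r_v,R_s,R_v$, we consider the following requirements on a map $\Psi$ from designs to designs.

- **(F1) Guarantee.** $\Psi(X)$ has length scales $(r_s,r_v)$ for every $X$.
- **(F2) Fidelity.** Each ball of radius $R_s$ in $X$ lies in $\Psi(X)$, and each ball of radius $R_v$ in $X^c$ lies in $\Psi(X)^c$.
- **(F3) Monotonicity.** If $X\subset X'$, then $\Psi(X)\subset\Psi(X')$.
- **(F4) Isotropy.** $\Psi$ commutes with all isometries of $\mathbb R^d$.
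- **(F5) Locality.** Whether $x\in\Psi(X)$ depends only on $X\cap B(x,3R_s+3R_v)$.

*Remark 1* Under (F1) and (F2), a design $X$ with length scales $(R_s,R_v)$ can change only on $\partial X$. Indeed, by (F2), $\Psi(X)$ contains a dense subset of $X$, so no ball in $\Psi(X)^c$ meets the interior of $X$. By (F1), that interior lies in $\Psi(X)$. The void is treated in the same way. Thus the range of $\Psi$ contains only feasible designs and, up to boundary points, all sufficiently coarse ones.

**Theorem 1** *For each $d\ge2$, there is a constant $C_d$ such that the following holds for all positive $r_s,r_v,R_s,R_v$.*

*(a) If $R_s>r_s$, $R_v>r_v$, and*

$$(R_s-r_s)(R_v-r_v)\ge C_d\,(r_s+r_v)^2, \tag{2}$$

*then there is a filter satisfying (F1)–(F5). One may take $C_2=529$.*

*(b) If some map satisfies (F1) and (F2), then $R_s>r_s$, $R_v>r_v$, and*

$$(R_s-r_s)(R_v-r_v)\ge\tfrac12(r_s+r_v)^2. \tag{3}$$

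*Remark 2* Monotonicity, isotropy, and locality therefore cost at most a constant factor. Moreover, the two phases cannot be tuned independently. If $R_s\ge R_v$, the largest solid radius that can be guaranteed is of order $\sqrt{R_sR_v}$, not $R_s$. The bound $r_s\le\sqrt{2R_sR_v}$ follows from (3). On the other hand, (2) holds for $r_s=c\sqrt{R_sR_v}$ and $r_v=cR_v$ with $c=1/(4\sqrt{C_d})$.

## 3 Existence of filters

In this section, we prove Theorem 1(a). We write

$$b=r_s+r_v,\qquad a_0=R_s+r_v,\qquad \sigma=R_v-r_v>0.$$

For an input $X$, the solid and void cores are the closed sets

$$Z_0=\{z\mid B(z,R_s)\subset X\},\qquad G=\{g\mid B(g,R_v)\subset X^c\}.$$

As $X$ grows, $Z_0$ grows and $G$ shrinks. Disjointness of the balls gives

$$|z-g|\ge R_s+R_v=a_0+\sigma\qquad\text{for } z\in Z_0,\ g\in G. \tag{4}$$

Our filters dilate $Z_0$, fill selected thin parts of the remaining void, and end with an erosion. If $V$ denotes the closed set of void that remains before the erosion, then

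$$\Psi(X)=\{x\mid \operatorname{dist}(x,V)>r_v\}. \tag{5}$$

Requirement (F2) holds provided that

$$V\cap\big(Z_0+B(0,a_0)\big)=\emptyset\qquad\text{and}\qquad G+\bar B(0,\sigma)\subset V. \tag{6}$$

### 3.1 From contact vectors to length scales

Let $Z_0,\dots,Z_m$ be closed sets, let $a_0,\dots,a_m>0$, and put $U=\bigcup_k\big(Z_k+B(0,a_k)\big)$. For $y\notin U$, a **contact vector of level $k$** is a vector $u$ with $y+u\in Z_k$ and $|u|=a_k$. The set $T(y)$ of all contact vectors at $y$ is compact.

The next lemma is a version, for balls of several radii, of the double offset principle of Chazal et al. (2007); see also Federer (1959).

**Lemma 1** *Let $V$ be closed and a union of connected components of $U^c$. Suppose that, for each $y\in V$, the convex hull of $T(y)$ contains no vector shorter than $b$. Then the set (5) has length scales $(r_s,r_v)$.*

*Proof* Denote the set (5) by $Y$. Since $Y^c=V+\bar B(0,r_v)$, the condition on the void holds.

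Let $x\in Y$ and $\delta=\operatorname{dist}(x,V)$. If $\delta\ge b$, then $B(x,r_s)\subset Y$. Otherwise, let $y\in V$ be nearest to $x$, and put $n=(x-y)/\delta$.

We claim that $\operatorname{conv}T(y)$ meets the ray $\{tn\mid t\ge0\}$. If not, strict separation and a small perturbation give a vector $e$ with $e\cdot n>0$ and $e\cdot u<0$ for all $u\in T(y)$.

Then $y+te\notin U$ for all small $t\ge0$. Otherwise, there would be a level $k$, numbers $t_i\downarrow0$, and points $z_i\in Z_k$ with

$$|y+t_ie-z_i|<a_k\le|y-z_i|.$$

This gives $e\cdot(z_i-y)>0$, and a limit point of $z_i-y$ is a contact vector $u$ with $e\cdot u\ge0$.

A short segment from $y$ in the direction $e$ thus lies in $U^c$, and hence in $V$. It contains points closer to $x$ than $y$, which proves the claim.

Hence $c=tn\in\operatorname{conv}T(y)$ for some $t$, and $t\ge b$ by assumption. If $|p-c|<|c|$, then $2p\cdot c>|p|^2$. Thus $2p\cdot u>|p|^2$ for some $u\in T(y)$, that is, $y+p\in B(y+u,|u|)\subset U$. Consequently,

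$$B(y+bn,b)\subset B(y+c,|c|)\subset V^c.$$

The ball $B(y+bn,r_s)$ therefore lies in $Y$. It contains $x$ because $r_v<\delta<b$. □

### 3.2 A filter in any dimension

Filling a thin part of the void may create new thin parts. We arrange that each new one is thin in at least one more direction than its predecessor, so that the process ends after $d$ steps. The count of independent directions is reminiscent of the strainers of Burago et al. (1992).

Define widths and radii by

$$w_0=0,\qquad w_k=\tfrac12\,8^{k-d}\,b\quad(1\le k\le d),$$

$$a_d=b,\qquad a_k=\frac{24d\,a_{k+1}^2}{w_{k+1}}\quad(1\le k\le d-1).$$

The number $A_d=24d\,a_1^2/(w_1b)$ is larger than one and depends only on $d$. We assume that

$$a_0\ge A_d\,b,\qquad a_0\sigma\ge A_d\,b^2. \tag{7}$$

Since $w_k\le b/2$, we then have, for $0\le j<d$,

$$a_jw_{j+1}\ge24d\,a_{j+1}^2,\qquad a_j\ge48d\,a_{j+1},\qquad a_0\sigma\ge48d\,a_1^2. \tag{8}$$

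We also have $w_j\le w_{j+1}/8$, $w_j\le a_j/2$, and $b\le a_{j+1}$.

Put $U_0=Z_0+B(0,a_0)$ and $V_0=U_0^c$. For $k=1,\dots,d$, let $Z_k$ be the set of points $z$ such that

1. $\operatorname{dist}(z,G)\ge2a_k+\sigma$, and
2. for some linear subspace $P$ of dimension $d-k$, all points of $V_{k-1}\cap B(z,2a_k)$ are within distance $w_k$ of $z+P$.

Then put

$$U_k=U_{k-1}\cup\big(Z_k+B(0,a_k)\big),\qquad V_k=U_k^c. \tag{9}$$

Both conditions are closed in $(z,P)$, and the set of subspaces is compact, so $Z_k$ is closed.

Condition 1 describes an erosion of a dilation of $X$. Condition 2 describes the union, over $P$, of the erosions of $U_{k-1}$ by the neighborhoods

$$S_k(P)=\{x\mid |x|<2a_k,\ \operatorname{dist}(x,P)>w_k\}.$$

For $d=3$, the three steps thus fill slits, tunnels, and pinholes, in that order.

**Proposition 1** *If (7) holds, then the filter (5) with $V=V_d$ satisfies (F1)–(F5).*

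*Proof* By induction, all $Z_k$ and $U_k$ grow with $X$, which gives (F3). The construction commutes with isometries, which gives (F4).

By (4) and condition 1, every point of $Z_k$ is at distance at least $a_k+\sigma$ from $G$, for $0\le k\le d$. Hence (6), and with it (F2), holds.

Step $k$ inspects $U_{k-1}$ within distance $3a_k$ and $G$ within distance $3a_k+\sigma$. By (8), $\sum_{k\ge1}3a_k\le a_0$. The range is therefore at most

$$r_v+a_0+\max\{a_0+R_s,\ \sigma+R_v\}\le3R_s+3R_v,$$

which gives (F5).

To prove (F1), we verify the assumption of Lemma 1. Suppose, to the contrary, that $y\in V_d$ and

$$c=\sum_i\lambda_iu_i,\qquad |c|<b,$$

is a convex combination of contact vectors at $y$. By Carathéodory's theorem, we may assume that there are at most $d+1$ terms and that $\lambda_1\ge1/(d+1)$. Let $u=u_1$, let $j$ be its level, and put $z=y+u\in Z_j$.

If $j=d$, condition 2 at $z$ gives $|u|\le w_d<a_d$, which is impossible. So $j<d$. We write $a=a_{j+1}$ and show that $y\in Z_{j+1}$. This contradicts $y\in V_d$.

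*The void is thin in the direction $u$.* Let $|x|<2a$ and $y+x\in V_j$. If $u_i$ has level at most $j$, then $y+x\notin B(y+u_i,|u_i|)$, so $x\cdot u_i\le|x|^2/2$. If $u_i$ has a higher level, then $|u_i|\le a$. In both cases, $x\cdot u_i\le2a^2$. Moreover,

$$\lambda_1\,x\cdot u=x\cdot c-\sum_{i>1}\lambda_i\,x\cdot u_i\ge-2ab-2(1-\lambda_1)a^2.$$

Since $\lambda_1\ge1/(d+1)$ and $b\le a$, we obtain

$$|x\cdot u|\le(4d+2)a^2\le5d\,a^2. \tag{10}$$

*Condition 2 holds at $y$.* If $j\ge1$, let $P$ be a subspace given by condition 2 at $z$. If $j=0$, let $P=\mathbb R^d$. Denote the orthogonal projections onto $P$ and $P^\perp$ by $\Pi$ and $Q$.

Let $x$ be as above. For $j\ge1$, both $y$ and $y+x$ lie in $V_{j-1}\cap B(z,2a_j)$. Thus $|Qu|\le w_j$ and $|Q(x-u)|\le w_j$. These bounds are trivial for $j=0$. It follows that

$$|Qx|\le2w_j,\qquad |\Pi u|\ge\tfrac{\sqrt3}{2}a_j.$$

In particular, $P'=\{p\in P\mid p\cdot u=0\}$ has dimension $d-j-1$. Using $x\cdot\Pi u=x\cdot u-Qx\cdot Qu$, (10), and (8), we find that

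$$\begin{aligned}\operatorname{dist}(x,P')&\le|Qx|+\frac{|x\cdot\Pi u|}{|\Pi u|}\le2w_j+\frac{2}{\sqrt3}\,\frac{5d\,a^2+2w_j^2}{a_j}\\&\le4w_j+\frac{6d\,a^2}{a_j}\le\frac34\,w_{j+1}.\end{aligned} \tag{11}$$

So condition 2 of step $j+1$ holds at $y$ with the subspace $P'$.

*Condition 1 holds at $y$.* Put $\ell=2a+\sigma$. If $j\ge1$, condition 1 at $z$ gives $\operatorname{dist}(y,G)\ge a_j+\sigma\ge\ell$.

Let $j=0$, and suppose that $y+x\in G$ with $|x|<\ell$. For each $u_i$ of level 0, inequality (4) gives $|x-u_i|\ge a_0+\sigma$. Hence

$$x\cdot u_i\le\tfrac12(\ell^2-\sigma^2)-a_0\sigma\le2a\ell-a_0\sigma.$$

For the remaining terms, $x\cdot u_i\le a\ell$. By (8), $a_0\sigma$ is at least $48d\,a^2$ and at least $48d\,a\sigma$, so $a_0\sigma\ge16d\,a\ell$. Since $u_1$ has level 0,

$$-b\ell\le x\cdot c\le2a\ell-\frac{a_0\sigma}{d+1}\le-6a\ell.$$

This contradicts $b\le a$. Thus $\operatorname{dist}(y,G)\ge\ell$, and $y\in Z_{j+1}$. □

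*Remark 3* Estimate (11) has a margin of $w_{j+1}/4$. In condition 2, we may therefore restrict $P$ to a finite family whose projections approximate every orthogonal projection of rank $d-k$ to within $w_k/(8a_k)$ in operator norm. The filter then consists of a finite number of erosions, dilations, unions, and intersections, and this number depends only on $d$. Properties (F1)–(F3), (F5), and translation invariance remain valid.

### 3.3 A simpler filter in the plane

For $d=2$, a more direct construction gives a much smaller constant. Assume that

$$a_0\ge24b,\qquad a_0\sigma\ge32b^2. \tag{12}$$

We place a plug midway between any two discs of $Z_0+B(0,a_0)$ that touch or overlap:

$$M=\big\{\tfrac12(z+z')\mid z,z'\in Z_0,\ |z-z'|\le2a_0\big\},$$

$$U=\big(Z_0+B(0,a_0)\big)\cup\big(M+B(0,4b)\big).$$

We obtain $V$ from $U^c$ by removing every open disc of radius at most $4b$ that does not meet $G$ and whose boundary circle lies in $U$.

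**Proposition 2** *If $d=2$ and (12) holds, then the filter (5) with this $V$ satisfies (F1)–(F5).*

*Proof* The sets $M$ and $V$ are closed. A component of $U^c$ cannot cross a circle contained in $U$, so $V$ is a union of such components. Requirements (F3) and (F4) follow from the definition. The range is at most $r_v+12b+\max\{a_0+R_s,R_v\}$, which gives (F5).

For $m=(z+z')/2\in M$ and $g\in G$, the parallelogram law, (4), and (12) give

$$|g-m|^2\ge2a_0\sigma+\sigma^2\ge\max\{(8b)^2,(4b+\sigma)^2\}. \tag{13}$$

Hence $\bar B(g,\sigma)\subset U^c$. This ball is connected, and its center lies in no removed disc, so it lies in $V$. This proves (6) and (F2).

For (F1), we apply Lemma 1 with the two families of discs in $U$. Suppose that $y\in V$ and that $K=\operatorname{conv}T(y)$ meets $B(0,b)$.

First assume that $B(0,b)\subset K$. For $0<|p|<2b$, there is $u\in T(y)$ with $p\cdot u\ge b|p|>|p|^2/2$. Thus $B(y,2b)\setminus\{y\}\subset U$. Since $G$ lies in the interior of $U^c$, the disc $B(y,b)$ does not meet $G$. It is therefore removed, a contradiction.

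Otherwise, $\partial K$ meets $B(0,b)$. Then some segment $[u,u']$ with $u,u'\in T(y)$ contains a vector shorter than $b$. If $|u|=|u'|=a_0$, the shortest vector on the segment is its midpoint. Then $y$ is within distance $b$ of $y+(u+u')/2\in M$, which contradicts $y\notin U$.

We may thus assume that $|u|=4b$. Put $v=4b\,u'/|u'|$, so that $B(y+v,4b)\subset U$. Since $|v|\le|u'|$, the segment $[u,v]$ also contains a vector shorter than $b$. Hence $|u+v|<2b$, and the angle between $v$ and $-u$ is less than $2\arcsin\frac14$.

Choose coordinates in which the point $y+u\in M$ is the origin and is the midpoint of $(\pm t,0)\in Z_0$, where $0\le t\le a_0$. Then $y=-u$, and every $w\notin U$ satisfies

$$|w|^2-2t|w_1|+t^2\ge a_0^2.$$

Taking $w=y$ gives $t^2\ge560b^2$, so $t>23b$. Since $t\le a_0$, it follows that

$$|w_1|\le\frac{|w|^2}{46b}\qquad\text{for all } w\notin U. \tag{14}$$

We claim that the circle $\partial B(y,4b)$ lies in $U$. Suppose that it contains a point $w\notin U$. Then $0<|w|\le8b$. By (14), the lines spanned by $y$ and $w$ make angles at most $\arcsin\frac2{23}$ and $\arcsin\frac4{23}$ with the second coordinate axis.

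The circle passes through the origin. Hence the angle between $w$ and $y$ is acute, and the angle between $w-y$ and $y$ is twice as large. The angle between $w-y$ and $v$ is therefore less than

$$2\left(\arcsin\tfrac2{23}+\arcsin\tfrac4{23}+\arcsin\tfrac14\right)<1.03<\tfrac\pi3.$$

Both vectors have length $4b$, so $w\in B(y+v,4b)\subset U$. This proves the claim.

By (13), $B(y,4b)$ does not meet $G$. This disc is therefore removed, which contradicts $y\in V$. □

For example, (12) holds for $r_s=r_v=r$, $R_s=47r$, and $R_v=4r$.

*Proof of Theorem 1(a)* Replacing $\Psi(X)$ by $\Psi(X^c)^c$ interchanges the phases in (F1)–(F5). We may therefore assume that $R_s-r_s\ge\sigma$. Then (2) gives $a_0=(R_s-r_s)+b\ge(\sqrt{C_d}+1)b$ and $a_0\sigma\ge C_db^2$. These inequalities imply (7) for $C_d=A_d^2$, and (12) for $C_2=23^2=529$. □

## 4 Limits on two-phase filtering

### 4.1 The necessary condition

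We need the following elementary fact about reach in the sense of Federer (1959).

**Lemma 2** *Let $Y$ have length scales $(r_s,r_v)$, with $Y$ and $Y^c$ nonempty, and let $W=\{v\mid B(v,r_v)\subset Y^c\}$. Each $x$ with $\operatorname{dist}(x,W)<b$ has a unique nearest point in the closed set $W$.*

*Proof* We may assume that $x\notin W$. Let $y\in\partial Y$ be nearest to $x$, and let $n$ be as in (1). The ball $B(x,|x-y|)$ lies in one phase, so it is disjoint from one of the balls in (1). Hence $x=y+sn$ for some real $s$.

If $s\le-r_v$, then $x\in W$. If $s\ge r_s$, then $\operatorname{dist}(x,W)\ge b$. So $x$ lies strictly between $v=y-r_vn\in W$ and $p=y+r_sn$. The ball $B(p,b)$ does not meet $W$, and it contains all of $\bar B(x,|x-v|)$ except $v$. Thus $v$ is the unique nearest point. □

*Proof of Theorem 1(b)* For $X=B(0,R_s)$, (F2) gives $X\subset\Psi(X)\subset\bar B(0,R_s)$. By (F1), $r_s\le R_s$. Similarly, $r_v\le R_v$. We keep the notation $b,a_0,\sigma$, now with $\sigma\ge0$.

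Fix $0<t<a_0$, and put

$$h=\sqrt{(a_0+\sigma)^2-t^2},\qquad \eta=h-\sigma\in(0,a_0].$$

Let $X$ be the union of the balls $B(z,R_s)$ with $z_d=0$ and $|z|=t$. The two balls $B(\pm he_d,R_v)$ lie in $X^c$. Let $Y=\Psi(X)$, and define $W$ as in Lemma 2.

By (F2), $\pm\eta e_d\in W$, and $W$ meets none of the balls $B(z,a_0)$. These balls cover the set

$$D=\{x\mid x_d=0,\ |x|\le\eta\}.$$

Suppose that $\eta<b$. For $|s|\le\eta$, we have $\operatorname{dist}(se_d,W)\le\eta-|s|<b$. The nearest point $v(s)\in W$ is thus unique, and therefore continuous in $s$. It satisfies $|v(s)|\le\eta$ and $v(\pm\eta)=\pm\eta e_d$. By the intermediate value theorem, some $v(s)$ lies in $D$, a contradiction.

Hence $h\ge b+\sigma$. Letting $t\uparrow a_0$ gives $2a_0\sigma+\sigma^2\ge(b+\sigma)^2$, that is, $2(a_0-b)\sigma\ge b^2$. This is (3), and it forces both factors to be positive. □

### 4.2 Cascaded erosions and dilations

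One might hope to repair the open–close filter by appending further steps with well-chosen radii. The next result rules this out.

**Proposition 3** *Let $\Psi$ be any finite composition of erosions and dilations by closed balls centered at the origin. There is a design $X$ such that $\Psi(X)$ has length scales $(r_s,r_v)$ for no $r_s,r_v>0$.*

*Proof* Write $x=(x_1,x')$. Call $f(x)=\varphi(|x_1|,|x'|)$ a *saddle* if $\varphi$ is continuous on $[0,\infty)^2$, strictly increasing in its first argument, and strictly decreasing in its second.

The maximum of a saddle over $\bar B(x,a)$ equals $\gamma(|x_1|,|x'|)$, where

$$\gamma(s,t)=\max\{\varphi(s',t')\mid s',t'\ge0,\ (s'-s)^2+(t'-t)^2\le a^2\}.$$

The function $\gamma$ is continuous. Translating a maximizer $(s',t')$ shows that $\gamma$ is strictly increasing in $s$. If $t$ is lowered by $\delta\in(0,t]$, the point $(s',\max\{t'-\delta,0\})$ is admissible. For $t'>0$, it has a strictly larger value. For $t'=0$, the distance constraint becomes slack and $s'$ can be increased. So $\gamma$ is strictly decreasing in $t$, and the maximum is again a saddle. Applying this to $-\varphi(t,s)$ shows the same for the minimum.

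Starting from $f(x)=|x_1|-|x'|$, we thus find a saddle $g$ with $\Psi(\{f>\tau\})=\{g>\tau\}$ for all $\tau$. For $\tau=g(0)$, the output is symmetric about the origin and has the origin on its boundary. If (1) held there, the reflection of the solid ball would meet the void ball, which is impossible. □

## 5 Filtering of densities and the discretized case

Let $\Psi$ be a filter from Theorem 1(a). We extend it to densities $\rho:\mathbb R^d\to[0,1]$ by threshold decomposition (Serra 1982):

$$F(\rho)(x)=\sup\big(\{0\}\cup\{t\in(0,1)\mid x\in\Psi(\{\rho>t\})\}\big). \tag{15}$$

**Corollary 1** *The filter $F$ is nondecreasing, local, and isotropic. It leaves constants unchanged and maps $\mathbb 1_X$ to $\mathbb 1_{\Psi(X)}$. For every $\rho$ and every $t\in[0,1)$, the set $\{F(\rho)>t\}$ has length scales $(r_s,r_v)$.*

*Proof* The first assertions follow from (F3)–(F5) together with $\Psi(\emptyset)=\emptyset$ and $\Psi(\mathbb R^d)=\mathbb R^d$, which hold by (F2).

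The set $\{F(\rho)>t\}$ is the increasing union of the sets $Y_i=\Psi(\{\rho>t_i\})$, where $t_i\downarrow t$ and $t<t_i<1$. The condition on the solid passes to the union. A point outside the union lies in the closure of a ball $B(c_i,r_v)\subset Y_i^c$ for each $i$. Along a subsequence, $c_i\to c$. The ball $B(c,r_v)$ is disjoint from the union and has the point in its closure. □

Thus the guarantee holds at every threshold, also for gray intermediate designs.

Now let the design domain be partitioned into elements $E_1,\dots,E_n$ with centroids $x_i$. Let $\rho$ equal $\rho_j$ on $E_j$ and zero outside the domain. Let $\mathcal I_i$ be the family of minimal index sets $I$ for which $x_i\in\Psi(\bigcup_{j\in I}E_j)$. By (F3) and (15),

$$F(\rho)(x_i)=\max_{I\in\mathcal I_i}\ \min_{j\in I}\rho_j, \tag{16}$$

where an empty maximum is zero. By (F5), only elements near $x_i$ occur.

Gradient-based optimization requires a smooth filter. We may replace the nonempty minima and maxima in (16) by equally weighted $fW$-means with $f(x)=e^{-\beta x}$ and $f(x)=e^{\beta x}$, respectively. The resulting filter is smooth, nondecreasing, and takes values in $[0,1]$.

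If $N$ bounds all $|\mathcal I_i|$ and $|I|$, this filter differs from (16) by at most $(\log N)/\beta$, uniformly in $\rho$. Indeed, the inner means overestimate, and the outer mean underestimates, by at most that amount. Suppose that no smoothed value lies within $(\log N)/\beta$ of a threshold $t\in(0,1)$. Then the thresholded design is exactly the centroid sample of a set with length scales $(r_s,r_v)$.

## 6 Concluding summary

We have shown that a monotone, isotropic filter of bounded range can guarantee a minimum length scale in both phases while retaining all sufficiently large features. Up to a dimensional constant, such a filter exists precisely when the product of the two margins, $(R_s-r_s)(R_v-r_v)$, is at least of the order $(r_s+r_v)^2$. Cascades of ball-shaped erosions and dilations never give such a guarantee. Our filters succeed by filling the thin parts of the void in order of decreasing dimension.

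These are existence results, and we have not tested the filters numerically. The planar constant lies between $1/2$ and $529$. The constant of Section 3.2 grows doubly exponentially with $d$ and is too large for practical use already for $d=3$. Formula (16) is a representation and not an efficient algorithm. Finding the best constants and a fast implementation remain open problems.
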